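# The value of reformulating hard uncertain convex inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust constraints that are convex in the uncertain parameters are usually replaced by safe approximations. Roos, den Hertog, Ben-Tal, de Ruiter and Zhen derive one from linear decision rules, and observe that it can depend on the function used to write the constraint. We determine how much this choice can matter when the uncertainty set is a polytope with a fixed description. Passing to any other closed convex function with the same feasible set gains at most a factor 2 in the size of the uncertainty set that can be certified. With $k-1$ additional arguments the factor is $k+1$, and both bounds are attained. For a single quadratic or conic quadratic constraint, the largest gain is of order $\sqrt k$. It follows that the approximation of such a constraint loses at most a factor $O(\sqrt q)$ on a standard-form polytope with $q$ equations, whatever the number of uncertain parameters. This order is best possible. We also characterize when a function with a Slater point is dominated by another. The usual formulations of norm, quadratic, sum-of-max and geometric programming constraints turn out to be the weakest possible, and deciding whether some function certifies a given solution is NP-hard.

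## 1 Introduction

Many robust constraints require an expression $A(x)\zeta+b(x)$ to stay in a convex set $C$ for every scenario $\zeta$ in a polytope $U$. Checking this requirement is a convex maximization problem. One therefore settles for a safe approximation, that is, a tractable system that implies it.

Roos et al. (2019) give a general construction, extending the treatment of conic constraints by Zhen et al. (2022). They choose a convex function $f$ with $C=\{f\le0\}$, dualize, and apply linear decision rules. Bertsimas et al. (2023) place such approximations in a broader reformulation-linearization framework.

The robust constraint depends only on $C$, whereas the approximation is built from $f$. Roos et al. prove that composing $f$ with a suitable concave function never hurts (their Theorem 4), and that two ways of writing a quadratic constraint are equivalent (their Theorem 5). Such compositions preserve the shape of every level set. The modeler, however, is free to change all level sets but one, and may give $f$ additional arguments. How much can be gained from this freedom?

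The closest later results concern exactness. Building on Aubrun et al. (2021), Leclère (2026) characterizes the two-stage linear problems for which linear decision rules are exact for every right-hand side. He also exhibits two representations of one function, of which only one is exact. To our knowledge, no bound was known that covers all ways of writing a given constraint.

In this paper we give sharp bounds of this kind. We keep the description of $U$ and the class of decision rules fixed, and vary the function. As in Ben-Tal et al. (2002), conservatism is measured by scaling the uncertainty set, here about a suitable point of $U$. Suppose that some function with $k-1$ additional arguments certifies a solution. We show that *every* function describing $C$ then certifies it on a copy of $U$ shrunk by the factor $k+1$. Without additional arguments the factor is 2, and concave transformations alone can come arbitrarily close to it.

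When $C$ is an ellipsoid, a paraboloid or a second-order cone, the factor drops to $\Theta(\sqrt k)$. The proof combines an inequality of Ball and Prodromou (2009) with the sparsifiers of Reis and Rothvoss (2026). It also shows that the approximation of such a constraint is within $O(\sqrt q)$ of the exact robust counterpart, where $q$ is the number of equations in the standard form of $U$. Earlier guarantees have a different scope. The square-root bound of Bertsimas and Goyal (2012) concerns linear problems with sign conditions and grows with the dimension of the uncertainty. The logarithmic bounds of Ben-Tal et al. (2002) concern semidefinite approximations over centrally symmetric sets.

We further replace the sufficient condition of Roos et al. by one that is necessary and sufficient under a Slater condition. It shows that their four classes of examples are no tighter than the indicator function of $C$. In particular, taking the logarithm of a geometric programming constraint leaves the approximation unchanged.

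Section 2 develops the results for general convex sets. Section 3 applies them to specific constraints, and Section 4 concludes. Three proofs are given in the appendices.

**Notation.** For vectors $a_1,\dots,a_L$ and $\lambda\in\mathbb R^L$ we write $a[\lambda]=\sum_j\lambda_ja_j$. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\circ$ between vectors is the entrywise product. Convex functions are closed and proper, and may take the value $+\infty$. At $s=0$, the perspective $sf(y/s)$ means the recession function $f_\infty(y)$. The indicator function of $C$ is $\delta_C$.

## 2 Formulations of the Robust Counterpart

### 2.1 Conic Form of the Safe Approximation

Let $C\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $A$ and $b$ be affine in $x$. We study
$$y(\zeta):=A(x)\zeta+b(x)\in C\qquad\forall\zeta\in U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\},\tag{P}$$
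where $D\in\mathbb R^{q\times L}$. Throughout, $U$ is bounded and contains a strictly positive point. Hence there is an $\eta$ with $\tau:=D^\top\eta>0$ and $d^\top\eta=1$, so that $\tau^\top\zeta=1$ on $U$. We use two standard facts, the second being Farkas' lemma.

- **(U1)** An affine function that vanishes on $U$ is a linear combination of the entries of $D\zeta-d$.
- **(U2)** An affine function that is nonnegative on $U$ agrees on $U$ with $\mu^\top\zeta$ for some $\mu\ge0$.

If $C=\{f\le0\}$, the safe approximation of Roos et al. (2019, Theorem 3) asks for $u,r\in\mathbb R^q$ and $V\in\mathbb R^{q\times p}$ with
$$\begin{cases}
d^\top u+(1+d^\top r)\,f\!\left(\dfrac{V^\top d+b(x)}{1+d^\top r}\right)\le0,& 1+d^\top r\ge0,\\[3mm]
-D_j^\top u+(-D_j^\top r)\,f\!\left(\dfrac{A_j(x)-V^\top D_j}{-D_j^\top r}\right)\le0,& -D_j^\top r\ge0,\quad j=1,\dots,L,
\end{cases}\tag{1}$$
where subscripts denote columns. When (1) is solvable, we say that $f$ *accepts* $x$.

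A *formulation of order* $k\ge1$ is a convex function $f$ on $\mathbb R^p\times\mathbb R^{k-1}$ such that $C=\{y\mid f(y,0)\le0\}$. To use it in (1), we append zero rows to $A(x)$ and $b(x)$. Order one thus means no additional arguments. Up to an affine change of coordinates, order $k$ covers every description $G(By+\beta)\le0$ of $C$ in which $G$ is convex and $B$ is injective with $p+k-1$ rows.

Put $\hat y(\zeta)=(y(\zeta),1)$, and define the closed convex cones
$$K=\operatorname{cl}\{(sy,s)\mid y\in C,\ s>0\},\qquad K_f=\{(y,s,z,t)\mid s\ge0,\ sf(y/s,z/s)\le t\}.$$
We write elements of $K_f$ as $(g,c)$, with $g=(y,s)$ and $c=(z,t)\in\mathbb R^k$. By Rockafellar (1970, Section 8), $K_f$ is the closed conic hull of its slice $s=1$, and
$$(g,0)\in K_f\iff g\in K.\tag{2}$$

For a convex cone $\Gamma$, we call an affine map $\psi$ *$\Gamma$-decomposable* if $\psi(\zeta)=g[\zeta]$ on $U$ for some $g_1,\dots,g_L\in\Gamma$. By (U2), any finite sum of terms $h(\zeta)g$, with $g\in\Gamma$ and $h$ affine and nonnegative on $U$, is $\Gamma$-decomposable. The next lemma is a version of the known link between linear decision rules and tensor products of cones; see Leclère (2026).

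**Lemma 1.** *A formulation $f$ accepts $x$ if and only if $(\hat y,0)$ is $K_f$-decomposable.*

*Proof.* Collect the columns of $V$, $r$ and $-u$ in a matrix $W$, ordered like the coordinates of $K_f$. System (1) says that
$$n_0=(b(x),1,0)+W^\top d\qquad\text{and}\qquad n_j=(A_j(x),0,0)-W^\top D_j$$
lie in $K_f$. On $U$ we have $n_0+n[\zeta]=(\hat y(\zeta),0)$, which gives decomposability.

Conversely, let $n[\zeta]=(\hat y(\zeta),0)$ on $U$ with $n_j\in K_f$. By (U1) there is a $W$ with $n[\zeta]-(\hat y(\zeta),0)=W^\top(d-D\zeta)$ for all $\zeta$. Comparing coefficients gives the displayed relations with $n_0=0$. □

Since $K_{\delta_C}=K\times\mathbb R_+$, the indicator function accepts $x$ exactly when $\hat y$ is $K$-decomposable. We call this the *basic approximation*. By (2), it is the weakest of all: whatever it accepts is accepted by every formulation.

Replacing $U$ by its shrunken copy $\bar\zeta+(U-\bar\zeta)/\gamma$ replaces $\hat y$ by $(\hat y+(\gamma-1)\hat y(\bar\zeta))/\gamma$. The shrinking that the basic approximation needs is therefore
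$$\gamma(x)=\inf\{\gamma\ge1\mid \hat y+(\gamma-1)\hat y(\bar\zeta)\text{ is $K$-decomposable for some }\bar\zeta\in U\}.\tag{3}$$
If $U$ is symmetric about $\zeta^c$ and $x$ satisfies (P), we can move the center to $\zeta^c$ by adding the constant $(\gamma-1)\hat y(2\zeta^c-\bar\zeta)\in K$. This changes $\gamma$ into $2\gamma-1$.

Our examples use the box $\xi\in[-1,1]^m$, described by the variables $\zeta_i^\pm=(1\pm\xi_i)/2$ and $q=m$ equations. On this box,
$$\psi_0+\sum_i\xi_i\psi_i\text{ is $\Gamma$-decomposable}\iff\exists\,n_1,\dots,n_m:\ \sum_in_i=\psi_0,\ \ n_i\pm\psi_i\in\Gamma.\tag{4}$$
If $C$ is the unit ball of a norm and $y=a_0+\sum_i\xi_ia_i$, then (4) and the triangle inequality give
$$\gamma(x)\ge\sum_{i=1}^m\|a_i\|.\tag{5}$$

### 2.2 Comparing Two Formulations

The following criterion is similar in spirit to Blackwell's (1953) comparison of experiments.

**Theorem 1.** *Let $f$ and $\tilde f$ be formulations of $C$ of order one, and consider the following statements.*

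*(i) For all $U$, $A$ and $b$, every $x$ accepted by $f$ is accepted by $\tilde f$.*

*(ii) There are $z\in\mathbb R^p$ and $\sigma,\alpha\in\mathbb R$ such that $f(y)\le t$ implies*
$$1+\sigma t\ge0\qquad\text{and}\qquad(1+\sigma t)\,\tilde f\!\left(\frac{y+tz}{1+\sigma t}\right)\le\alpha t.$$

*Then (ii) implies (i). If $f$ takes a negative value, the two are equivalent.*

*Proof.* Under (ii), the linear map $(y,s,t)\mapsto(y+tz,s+\sigma t,\alpha t)$ sends $K_f$ into $K_{\tilde f}$ and fixes every point with $t=0$. Lemma 1 gives (i).

Assume (i), and fix two points of the epigraph of $f$, one with $t>0$ and one with $t<0$. Let $J=\{(y_j,t_j)\}$ be any finite subset of the epigraph containing both. Consider the instance
$$U=\{\zeta\ge0\mid\mathbf 1^\top\zeta=1,\ t[\zeta]=0\},\qquad y(\zeta)=\sum_j\zeta_jy_j.$$
This $U$ is bounded and contains a strictly positive point. The vectors $(y_j,1,t_j)\in K_f$ show that $f$ accepts the instance. So there are $n_j\in K_{\tilde f}$ with $\sum_j\zeta_j\big(n_j-(y_j,1,0)\big)=0$ on $U$, and hence on its linear span $\{t[\zeta]=0\}$. It follows that $n_j=(y_j,1,0)+t_jv$ for a single vector $v$. In other words, the closed convex set
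$$N_J=\{v\mid (y_j,1,0)+t_jv\in K_{\tilde f}\ \text{ for all } j\}$$
is nonempty.

The $t_j$ take both signs, so the recession cone of $N_J$ is the subspace $H=K_{\tilde f}\cap-K_{\tilde f}$. The sets $N_J\cap H^\perp$ are therefore nonempty and compact, and they have the finite intersection property. A common point $v=(z,\sigma,\alpha)$ satisfies (ii). □

With $z=0$, $\sigma=0$ and $\alpha>0$, condition (ii) reads $\tilde f\le\alpha f$. This case contains Theorem 4 of Roos et al., because a concave function lies below its tangent.

### 2.3 Optimizing over Formulations

We next describe which solutions are accepted by at least one formulation. A *$k$-aggregation* of an affine map $\psi$ with respect to a cone $\Gamma$ consists of vectors $g_j$ and $c_j\in\mathbb R^k$, $j=1,\dots,L$, such that
$$g[\zeta]=\psi(\zeta)\quad\text{and}\quad c[\zeta]=0\qquad\forall\zeta\in U,\tag{6a}$$
$$\lambda\ge0,\ \ c[\lambda]=0\quad\Longrightarrow\quad g[\lambda]\in\Gamma.\tag{6b}$$
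For $\psi=\hat y$ we always take $\Gamma=K$.

To interpret this, write $g_j=(y_j,s_j)$. By (U1), the equations $s[\zeta]=1$ and $c[\zeta]=0$ are $k+1$ linear combinations of the equations $D\zeta=d$. They are surrogate constraints in the sense of Glover (1968). Condition (6b) ensures that an extension of $y(\zeta)$ stays in $C$ when only these $k+1$ equations and $\zeta\ge0$ are imposed.

**Theorem 2.** *If some formulation of order $k$ accepts $x$, then $\hat y$ has a $k$-aggregation. If $C$ is compact, the converse holds as well.*

The first statement is immediate from Lemma 1 and (2). The converse is proved in Appendix A. The formulation constructed there depends on $x$.

Keeping all the equations loses nothing.

**Lemma 2.** *If $x$ satisfies (P), then $\hat y$ has a $(q-1)$-aggregation.*

*Proof.* Take $g_j=(A_j(x)+\tau_jb(x),\tau_j)$ and $c_j=D_j-\tau_jd$. The $c_j$ lie in the $(q-1)$-dimensional space $\eta^\perp$, and (6a) holds. If $\lambda\ge0$ is nonzero and $c[\lambda]=0$, then $\lambda/\tau^\top\lambda\in U$. This gives (6b). □

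### 2.4 The Value of Reformulation

We can now bound the gain from any reformulation. The proof uses Auerbach's classical device of a basis of maximal determinant.

**Theorem 3.** *If some formulation of order $k$ accepts $x$, then $\gamma(x)\le k+1$. More precisely, there is a $\bar\zeta\in U$ such that every formulation accepts $x$ on $\bar\zeta+(U-\bar\zeta)/(k+1)$. For each $k\ge1$, the bound is attained with $U$ a box and $C$ a cube.*

*Proof.* Take a $k$-aggregation $(g_j,c_j)$ of $\hat y$. We may assume that the $c_j$ span $\mathbb R^k$, since a smaller span only gives a smaller factor. Consider the compact set
$$S=\{(\zeta,\theta)\mid\zeta\in U,\ |\theta_j|\le\zeta_j\text{ for all }j\}.$$
Choose $(\zeta^1,\theta^1),\dots,(\zeta^k,\theta^k)\in S$ to maximize $|\det(c[\theta^1],\dots,c[\theta^k])|$. The maximum is positive because $U$ contains a strictly positive point. Write $c_j=\sum_l\beta_{jl}\,c[\theta^l]$.

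By Cramer's rule and maximality, $|\sum_j\theta_j\beta_{jl}|\le1$ for all $(\zeta,\theta)\in S$. Taking $\theta_j=\zeta_j\operatorname{sign}\beta_{jl}$ gives
$$h_l(\zeta):=\sum_j\zeta_j|\beta_{jl}|\le1\qquad\forall\zeta\in U.$$
Moreover, $c[\zeta]=0$ gives $\sum_j\zeta_j\beta_{jl}=0$ on $U$.

Now define
$$\lambda^j=e_j+\sum_{l=1}^k\big(|\beta_{jl}|\,\zeta^l-\beta_{jl}\,\theta^l\big).$$
We have $\lambda^j\ge0$ and $c[\lambda^j]=0$, so $g[\lambda^j]\in K$ by (6b). For $\zeta\in U$,
$$\hat y(\zeta)+\sum_{l=1}^k\hat y(\zeta^l)=\sum_j\zeta_j\,g[\lambda^j]+\sum_{l=1}^k\big(1-h_l(\zeta)\big)\,\hat y(\zeta^l).$$
Since $\hat y(\zeta^l)\in K$, the right-hand side is $K$-decomposable. This proves the bound, with $\bar\zeta=\frac1k\sum_l\zeta^l$.

For sharpness, let $C=[-1,1]^{k+1}$ and $y=\xi$ on the box of dimension $k+1$. By Lemma 2 and Theorem 2, some formulation of order $k$ accepts this instance. By (5), $\gamma(x)\ge k+1$. □

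## 3 Theoretical Applications

### 3.1 Quadratic and Conic Quadratic Programming

We call $C$ *quadratic* if it is a full-dimensional ellipsoid, the paraboloid $\{(z,z_0)\mid z^\top z+z_0\le0\}$, or the cone $\{(z,z_0)\mid\|z\|_2+z_0\le0\}$. For these sets, additional arguments are worth much less than Theorem 3 allows.

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. If $C$ is quadratic and $\hat y$ has a $k$-aggregation, in particular if some formulation of order $k$ accepts $x$, then*
$$\gamma(x)\le\kappa\sqrt{k+1}.$$
*For each $k\ge1$ there is an instance, with $C$ a Euclidean ball, that is accepted by a formulation of order $k$ and has $\gamma(x)\ge\sqrt{k+1}$.*

The formulation may be an arbitrary convex function, so nothing is assumed about $K_f$ outside the section (2). The main step is the following inequality, which is proved in Appendix B. The inequality of Ball and Prodromou (2009) gives it directly with $\sqrt L$ in place of $\kappa_1\sqrt{k+1}$. The work lies in removing the dependence on $L$.

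**Lemma 3.** *There is an absolute constant $\kappa_1$ with the following property. Let $a_1,\dots,a_L$ be vectors in a Euclidean space, let $v_j=(t_j,c_j)\in\mathbb R\times\mathbb R^k$, and put $P=\{\lambda\ge0\mid c[\lambda]=0\}$. If $\|a[\lambda]\|_2\le t[\lambda]$ for all $\lambda\in P$, then*
$$\min_M\ \sum_j\lambda_j\|a_j-Mv_j\|_2\le\kappa_1\sqrt{k+1}\;t[\lambda]\qquad\forall\lambda\in P,$$
*where $M$ ranges over linear maps.*

*Proof of Theorem 4.* Let $\mathcal L=\{(a,t)\mid\|a\|_2\le t\}$ and $G=\kappa_1\sqrt{k+1}+1$. For the ellipsoid and the paraboloid, $K$ is linearly isomorphic to $\mathcal L$. For the cone, $K$ is isomorphic to $\mathcal L\times\mathbb R_+$, and the constant last coordinate of $\hat y$ can be dropped. It thus suffices to prove the following claim, which gives $\gamma(x)\le2G+1$.

*If $\psi$ has a $k$-aggregation $(g_j,c_j)$ with respect to $\mathcal L$, then $\psi+2G\psi(\bar\zeta)$ is $\mathcal L$-decomposable for some $\bar\zeta\in U$.*

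By (6), $\psi(U)\subseteq\mathcal L$. Let $Q(a,t)=t^2-\|a\|_2^2$, and let $\bar\zeta$ maximize $Q(\psi(\zeta))$ over $U$. If the maximum is zero, then $\psi(U)$ is a convex subset of the boundary of $\mathcal L$. It lies on one ray, and the claim follows from (U2).

Otherwise, a scaled Lorentz transformation maps $\psi(\bar\zeta)$ to $(0,1)$. It preserves $\mathcal L$ and multiplies $Q$ by a positive constant, so we may assume that $\psi(\bar\zeta)=(0,1)$. Write $g_j=(a_j,t_j)$. For $\zeta\in U$,
$$Q\big(\psi(\bar\zeta+\varepsilon(\zeta-\bar\zeta))\big)=1+2\varepsilon\,(t[\zeta]-1)+O(\varepsilon^2).$$
Maximality therefore gives $0\le t[\zeta]\le1$ on $U$.

Put $v_j=(t_j,c_j)$. The function $\sum_j\zeta_j\|a_j-Mv_j\|_2$ is linear in $\zeta$ and convex in $M$, and $U$ is compact. By Lemma 3 and the minimax theorem, there is a single $M$ whose residuals $\tilde a_j=a_j-Mv_j$ satisfy
$$\sum_j\zeta_j\|\tilde a_j\|_2\le G\qquad\forall\zeta\in U.$$
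Let $z$ be the first column of $M$. On $U$ we have $a[\zeta]=\tilde a[\zeta]+t[\zeta]z$, and evaluating at $\bar\zeta$ gives $\|z\|_2\le G$. Consequently
$$\psi(\zeta)+2G\,(0,1)=\sum_j\zeta_j\big(\tilde a_j,\|\tilde a_j\|_2\big)+t[\zeta]\big(z,\|z\|_2\big)+h(\zeta)\,(0,1),$$
where $h(\zeta)=t[\zeta]+2G-\sum_j\zeta_j\|\tilde a_j\|_2-t[\zeta]\|z\|_2$ is affine and nonnegative on $U$. This proves the claim.

For the lower bound, take the unit ball of $\mathbb R^{k+1}$ and $y=\xi/\sqrt{k+1}$ on the box of dimension $k+1$. Apply Lemma 2, Theorem 2 and (5). □

Theorem 4 also compares the approximation with the exact robust counterpart.

**Corollary 1.** *If $C$ is quadratic and $x$ satisfies (P), then $\gamma(x)\le\kappa\sqrt q$. Moreover, the best upper bound that (1) certifies for $\max_{\zeta\in U}\|A(x)\zeta+b(x)\|_2$ is at most $2\kappa\sqrt q$ times the true maximum. In neither statement can the factor be smaller than $\sqrt q$.*

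*Proof.* The first statement follows from Lemma 2 and Theorem 4. For the second, the case of a zero maximum is trivial. Otherwise scale the maximum to 1 and let $C$ be the unit ball. Adding the constant $(\gamma-1)(-y(\bar\zeta),1)\in K$ to the map in (3) shows that $(y,2\gamma-1)$ is $K$-decomposable. This certifies the bound $2\gamma-1$. For $y=\xi/\sqrt q$ on the box of dimension $q$, (4) and (5) show that both factors are at least $\sqrt q$. □

For example, if nonnegative parameters are restricted only by a fixed number of budget constraints, the loss is bounded by a constant, however large $L$ and $p$ are.

Even the gain that is available at order one is hard to find. The proof of the next result is in Appendix C.

**Theorem 5.** *Let $C=\{y\in\mathbb R^m\mid\|y\|_2^2\le\frac12\}$ and $y=a\circ\xi$ on the box $[-1,1]^m$, where $a\ge0$ and $\mathbf 1^\top a=1$. Some formulation of order one accepts this instance if and only if $\sum_{i\in I}a_i=\frac12$ for some index set $I$. Hence it is NP-hard to decide whether some formulation of order one accepts a given solution.*

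It also follows that the three-dimensional ball has no tightest formulation of order one. Such a formulation would accept the three permutations of $a=(\frac12,\frac12,0)$. Since (1) is convex, it would then accept $(\frac13,\frac13,\frac13)$, which Theorem 5 excludes.

### 3.2 Sum-of-Max Constraints and Geometric Programming

The commonly used formulations realize none of the possible gain.

**Corollary 2.** *Each of the following functions accepts exactly the same solutions as the indicator function of $C=\{f\le0\}$:*

*(a) a convex $f$ for which some vector $e$ satisfies $f(y+te)=f(y)+t$ for all $y$ and $t$;*

*(b) $f=\nu-1$ and $f=\nu^2-1$, where $\nu$ is finite, nonnegative and sublinear;*

*(c) $f(y)=\sum_i\exp(y_i)-1$.*

*Proof.* Since the basic approximation is the weakest, it suffices to show that it accepts whatever $f$ accepts. Apply Theorem 1 with $\tilde f=\delta_C$ and $\alpha=0$. In case (a) take $z=-e$ and $\sigma=0$. For $\nu-1$ take $z=0$ and $\sigma=1$. The other two functions reduce to these cases by Theorem 1 and the inequalities
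$$\nu^2-1\ge2(\nu-1),\qquad\sum_i\exp(y_i)-1\ge\log\sum_i\exp(y_i),$$
where the last function is of type (a) with $e=\mathbf 1$. □

Case (a) includes $z^\top z+z_0$, $\|z\|_2+z_0$, and a sum of $m$ maxima of coordinates, for which $e=\mathbf 1/m$. Case (b) includes all norms and the sum of maxima squared with a positive right-hand side.

Roos et al. prefer the log-sum-exp form of a geometric programming constraint because it is potentially tighter than the exponential sum. Corollary 2 shows that the two forms of (1) accept the same solutions.

### 3.3 Concave Transformations

Concave transformations can nevertheless be strictly beneficial, and their gain can approach the bound 2 of Theorem 3. Let $N>1$ and $\rho=1-1/N$. Take $C=[-1,1]^2$, $y=\rho\xi$ on the square, and
$$f(y)=\max\{|y_1|-1,\ N(|y_2|-1)\}.$$
We have $f_\infty(\pm\rho e_1)\le1$ and $f(\pm\rho e_2)=-1$. In the coordinates $(y,s,t)$, condition (4) therefore holds with $n_1=(0,0,1)$ and $n_2=(0,1,-1)$. So $f$ accepts the instance.

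For $\varepsilon>0$, let
$$\varphi(t)=\varepsilon\log\frac{\exp(t/\varepsilon)+\exp(t/(N\varepsilon))}{2}.$$
This function is smooth, convex and strictly increasing, with $\varphi(0)=0$ and $\varphi(t)\ge\max\{t,t/N\}-\varepsilon$. Hence $\tilde f(y)=\varphi(f(y))$ is a finite formulation of $C$, and
$$\tilde f(y)\ge\|y\|_\infty-1-\varepsilon.$$
By Lemma 1, the function on the right accepts whatever $\tilde f$ accepts. By Corollary 2(b) and (5), $\tilde f$ thus accepts the instance only after the square has been shrunk by a factor of at least $2\rho/(1+\varepsilon)$. The concave transformation $\varphi^{-1}$ turns $\tilde f$ into $f$ and recovers this factor, which tends to 2 as $N\to\infty$ and $\varepsilon\to0$.

## 4 Conclusions

For linear decision rules over a polytope with a fixed description, the choice of the constraint function has a bounded effect. With $k-1$ additional arguments it is worth at most a factor $k+1$ in general, and a factor of order $\sqrt k$ for quadratic sets. Both bounds are sharp, the second up to a constant. Closing a gap of size $\gamma$ in this way therefore requires a formulation of order at least $\gamma-1$, and of order $\Omega(\gamma^2)$ for a quadratic set.

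We have not determined the best constant in Theorem 4, and we know of no instance that excludes $\kappa=1$. The growth rate for other norm balls is also open.

## References

Aubrun, G., Lami, L., Palazuelos, C., and Plávala, M. (2021). Entangleability of cones. *Geometric and Functional Analysis*, 31:181–205.

Ball, K. and Prodromou, M. (2009). A sharp combinatorial version of Vaaler's theorem. *Bulletin of the London Mathematical Society*, 41(5):853–858.

Ben-Tal, A., Nemirovski, A., and Roos, C. (2002). Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization*, 13(2):535–560.

Bertsimas, D., den Hertog, D., Pauphilet, J., and Zhen, J. (2023). Robust convex optimization: A new perspective that unifies and extends. *Mathematical Programming*, 200:877–918.

Bertsimas, D. and Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531.

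Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272.

Glover, F. (1968). Surrogate constraints. *Operations Research*, 16(4):741–749.

Leclère, V. (2026). When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Roos, E., den Hertog, D., Ben-Tal, A., de Ruiter, F. J. C. T., and Zhen, J. (2019). Approximation of hard uncertain convex inequalities. Manuscript of February 27, 2019.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108(2):363–369.

Zhen, J., de Ruiter, F. J. C. T., Roos, E., and den Hertog, D. (2022). Robust optimization for models with uncertain second-order cone and semidefinite programming constraints. *INFORMS Journal on Computing*, 34(1):196–210.

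## A Constructing a Formulation from an Aggregation

*Proof of the converse in Theorem 2.* Unused arguments can always be added, so we take $k$ minimal such that a $k$-aggregation $(g_j,c_j)$ exists. If $k=0$, then $\hat y$ is $K$-decomposable and every formulation accepts $x$. Let $k\ge1$, so that some $c_j$ is nonzero, and put
$$\Gamma=(K\times\{0\})+\operatorname{cone}\{(g_j,c_j)\mid j=1,\dots,L\}.$$
By (6b), $(g,0)\in\Gamma$ if and only if $g\in K$.

Since $C$ is compact, $K$ is pointed. By (6b), elements of the two summands can then add up to zero only if both vanish. Hence $\Gamma$ is closed (Rockafellar, 1970, Corollary 9.1.3).

The cone $\Gamma$ is also pointed. Suppose that $\pm(g^*,c^*)\in\Gamma$ for a nonzero vector $(g^*,c^*)$. Then $c^*\ne0$. Choose a linear map $M$ with $Mc^*=-g^*$, and a linear map $N:\mathbb R^k\to\mathbb R^{k-1}$ with kernel $\mathbb Rc^*$. If $\lambda\ge0$ and $Nc[\lambda]=0$, then $c[\lambda]=\alpha c^*$ for some $\alpha$, and
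$$(g[\lambda]+Mc[\lambda],0)=(g[\lambda],c[\lambda])-\alpha(g^*,c^*)\in\Gamma.$$
So $(g_j+Mc_j,Nc_j)$ is a $(k-1)$-aggregation, contrary to minimality.

Write $g_j=(y_j,s_j)$. By (6b) and Farkas' lemma, there is an $\ell$ with $s_j+\ell^\top c_j\ge0$ for all $j$. Move $\ell$ until equality holds for an index with $c_j\neq0$, say $j=1$. Choose $M$ with last row $\ell^\top$ and $Mc_1=-g_1$, and choose an invertible $N$ with $Nc_1=e_k$. The invertible map $(g,c)\mapsto(g+Mc,Nc)$ preserves (6) and fixes $K\times\{0\}$. After applying it, $\Gamma$ lies in $\{s\ge0\}$ and contains $(0,e_k)$.

The slice $s=1$ of $\Gamma$ is now the epigraph of a closed convex function $f$ on $\mathbb R^p\times\mathbb R^{k-1}$. This function is proper because the slice is nonempty and contains no line. We have $K_f=\Gamma$, since both are the closed conic hull of the slice. Thus $f(y,0)\le0$ if and only if $y\in C$, and $f$ accepts $x$ by (6a) and Lemma 1. □

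## B Proof of the Euclidean Inequality

We use two known results.

**Cube sections** (Ball and Prodromou, 2009). *If $E$ is a subspace of $\mathbb R^m$ and $Q$ is a positive semidefinite quadratic form on $E$, then $Q(\theta)\ge\operatorname{tr}Q$ for some $\theta\in E\cap[-1,1]^m$.*

We recall the short argument, which is by induction on $\dim E$. Let $\sigma$ be the least eigenvalue of $Q$, and put $Q'=Q-\sigma\|\cdot\|_2^2$. The induction hypothesis, applied to the orthogonal complement in $E$ of a corresponding eigenvector, gives a point with $Q'\ge\operatorname{tr}Q'$. By convexity, some vertex $\theta$ of $E\cap[-1,1]^m$ satisfies the same inequality. A vertex has at least $\dim E$ entries equal to $\pm1$, so $Q(\theta)\ge\operatorname{tr}Q'+\sigma\dim E=\operatorname{tr}Q$.

**Sparsification** (Reis and Rothvoss, 2026, Theorem 1, with $\varepsilon=\frac12$). *There is an absolute constant $\kappa_0$ such that, for any $b_1,\dots,b_L\in\mathbb R^n$, some $w\ge0$ with at most $\kappa_0n$ nonzero entries satisfies*
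$$\tfrac12\sum_j|b_j^\top z|\le\sum_jw_j|b_j^\top z|\le\tfrac32\sum_j|b_j^\top z|\qquad\forall z\in\mathbb R^n.$$

The earlier bound $O(n\log n)$ of Talagrand (1990) would give Lemma 3 with an extra factor $\sqrt{\log(k+2)}$.

*Proof of Lemma 3.* Fix $\lambda\in P$. After deleting the indices with $\lambda_j=0$ and rescaling $(a_j,v_j)$, we may assume that $\lambda=\mathbf 1$. Put $T=t[\mathbf 1]$ and $n=k+1$. All norms below are Euclidean.

*Step 1: sparse points.* We claim that if $w\in P$ has at most $m$ nonzero entries, then some $M$ satisfies
$$\sum_jw_j\|a_j-Mv_j\|\le\sqrt m\;t[w].\tag{7}$$
Let $Y$ and $Z$ have the columns $w_ja_j$ and $w_jv_j$, for $j$ in the support of $w$. Let $\theta\in\ker Z$ have entries in $[-1,1]$. The two vectors $w\circ(\mathbf 1\pm\theta)$ belong to $P$, and $t[\cdot]$ takes the value $t[w]$ at both. Hence $\|Y\theta\|\le t[w]$.

The orthogonal projection onto $\ker Z$ is $\Pi=I-Z^+Z$, where $Z^+$ is the pseudoinverse. The result on cube sections, applied to $\|Y\theta\|^2$, shows that $Y\Pi$ has Frobenius norm at most $t[w]$. With $M=YZ^+$, the columns of $Y\Pi$ are $w_j(a_j-Mv_j)$. Now (7) follows from the Cauchy–Schwarz inequality.

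*Step 2: sparsifying inside $P$.* Put $m=\kappa_0(n+1)+n$. Given numbers $\rho_j\ge0$, apply sparsification to the vectors $(v_j,\rho_j)\in\mathbb R^{n+1}$. The resulting weights satisfy $\sum_jw_j\rho_j\ge\frac12\sum_j\rho_j$. The Euclidean norm of a vector is a constant multiple of the mean absolute value of its inner product with a standard Gaussian vector. Therefore, for every linear map $M$,
$$\tfrac12\sum_j\|Mv_j\|\le\sum_jw_j\|Mv_j\|\le\tfrac32\sum_j\|Mv_j\|.\tag{8}$$

The vector $w$ need not belong to $P$, but it is dominated by a sparse element of $P$. Indeed, $z^\top v[w]\le\frac32\sum_j|z^\top v_j|$ for all $z$. By separation, $v[w]=v[\theta]$ for some $\theta$ with entries in $[-\frac32,\frac32]$. By Carathéodory's theorem for cones, $v[\frac32\mathbf 1-\theta]=v[\omega]$ for some $\omega\ge0$ with at most $n$ nonzero entries. The vector $\hat w=w+\omega$ has at most $m$ nonzero entries, and $v[\hat w]=\frac32v[\mathbf 1]$. Thus
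$$\hat w\ge w,\qquad\hat w\in P,\qquad t[\hat w]=\tfrac32T.$$

*Step 3: a second sparsification.* A map that fits the sampled indices might fit the others badly. We exclude this by sparsifying its residuals.

Apply Step 2 with $\rho=0$ to obtain $w$ and $\hat w$. Step 1 at $\hat w$ gives an $M$ with
$$\sum_jw_j\|a_j-Mv_j\|\le\tfrac32\sqrt m\,T.\tag{9}$$
Apply Step 2 again with $\rho_j=\|a_j-Mv_j\|$ to obtain $w'$ and $\hat w'$. Step 1 at $\hat w+\hat w'$ gives an $M'$ such that
$$\alpha:=\sum_jw_j\|a_j-M'v_j\|\qquad\text{and}\qquad\beta:=\sum_jw'_j\|a_j-M'v_j\|$$
satisfy $\alpha+\beta\le3\sqrt{2m}\,T$. Using (8) for both $w'$ and $w$, and then (9), we find
$$\begin{aligned}
\sum_j\|a_j-Mv_j\|\le2\sum_jw'_j\rho_j&\le2\beta+2\sum_jw'_j\|(M-M')v_j\|\\
&\le2\beta+6\sum_jw_j\|(M-M')v_j\|\\
&\le2\beta+6\alpha+9\sqrt m\,T\ \le\ 35\sqrt m\,T.
\end{aligned}$$
Since $m\le(2\kappa_0+1)n$, the lemma holds with $\kappa_1=35\sqrt{2\kappa_0+1}$. □

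## C Hardness of Choosing a Formulation

*Proof of Theorem 5.* By Theorem 2, we must decide whether a 1-aggregation exists. Here $K=\{(y,s)\mid\sqrt2\,\|y\|_2\le s\}$.

Suppose that $\sum_{i\in I}a_i=\frac12$. Put $g_i^\pm=(\pm a_ie_i,a_i)$, and let $c_i^\pm=a_i$ for $i\in I$ and $c_i^\pm=-a_i$ otherwise. Then (6a) holds. Let $\lambda\ge0$ with $c[\lambda]=0$, and put $\mu_i=(\lambda_i^++\lambda_i^-)a_i$. The sums of $\mu_i$ over $I$ and over its complement have a common value $\beta$. So $g[\lambda]=(y,s)$ satisfies $s=2\beta$ and $\|y\|_2^2\le\sum_i\mu_i^2\le2\beta^2$, which is (6b).

Conversely, by (6a) any 1-aggregation has the form $g_i^\pm=(z_i\pm a_ie_i,s_i)$ and $c_i^\pm=c_i$, with $\sum_is_i=1$ and $\sum_ic_i=0$. Let $\mu\ge0$ with $c^\top\mu=0$. For every choice of signs, (6b) gives
$$\sqrt2\,\Big\|\sum_i\mu_i(z_i\pm a_ie_i)\Big\|_2\le s^\top\mu.$$
Averaging the squares over the signs yields $\sqrt2\,\|\mu\circ a\|_2\le s^\top\mu$.

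Write $\mathbf 1=\sum_l\mu^l$, where each $\mu^l$ lies on an extreme ray of $\{\mu\ge0\mid c^\top\mu=0\}$. The support of $\mu^l$ is either one index with $c_i=0$, or two indices at which $c$ has opposite signs. Therefore
$$1=\sum_l\|\mu^l\circ a\|_1\le\sqrt2\sum_l\|\mu^l\circ a\|_2\le\sum_ls^\top\mu^l=1.$$
Equality forces every nonzero $\mu^l\circ a$ to have two equal nonzero entries, exactly one of them in $I=\{i\mid c_i>0\}$. Summing over $l$ gives $\sum_{i\in I}a_i=\frac12$.

For rational $a$, deciding whether such a set $I$ exists is the NP-complete problem PARTITION. □
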